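\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,microtype,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Ttop}{T_{\textnormal{mix-}\one}}
\newcommand{\Tbot}{T_{\textnormal{mix-}\zero}}
\newcommand{\Text}{T_{\mathrm{ext}}}
\newcommand{\Tsep}{T_{\mathrm{sep}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MC}{\mathcal{MC}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sep}{sep}

\title{A Holley--Stroock Principle for Mixing Times\\ of Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

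\begin{document}
\maketitle

\begin{abstract}
Reweighting a distribution by a bounded function changes the spectral gap and the log-Sobolev constant of its Glauber dynamics by a bounded factor. We prove such a principle for the mixing time itself, when both distributions are monotone systems. Suppose their weights agree up to a factor $K$ and their support contains the all-one and all-zero states. Then the mixing time from the slower of these two states changes by a factor $O(K^2)$, whatever the number $n$ of variables. The worst-case mixing time changes by a factor $O(K\log 2K)$ at every error $\eps\le\min\{1/4,1/n\}$. The proofs use a comparison of resolvents on increasing functions and an exact variational formula for the mean separation time.

We also show that monotonicity is essential. A bounded non-monotone reweighting can slow a monotone system down by a factor $n^{1/2-o(1)}$. For general distributions, both our principle and the comparison of Feng and Yang between Glauber dynamics and field dynamics fail by a factor $2^{\Omega(n)}$.
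\end{abstract}

\section{Introduction}

Let $\mu$ be a distribution with support $\Omega\subseteq\{0,1\}^V$, where $n=|V|\ge2$. The \emph{Glauber dynamics} $P_\mu$ is the basic Markov chain for sampling from $\mu$. In one step it
\begin{itemize}
\item picks a uniformly random variable $v\in V$;
\item redraws the value of $v$ from its conditional law under $\mu$ given all other values.
\end{itemize}
For $x\in\Omega$ define the mixing times
\[
T_{\textnormal{mix-}x}(\mu,\eps)=\min\{t\ge0:\dtv(P_\mu^t(x,\cdot),\mu)\le\eps\},\qquad
\Tmix(\mu,\eps)=\max_{x\in\Omega}T_{\textnormal{mix-}x}(\mu,\eps).
\]
We order configurations coordinatewise, and write $\one$ and $\zero$ for the two extremal ones.

\begin{definition}[Monotone system]
We call $\mu$ a monotone system if $\mu_v^\sigma(1)\le\mu_v^\tau(1)$ for all $v\in V$ and all feasible $\sigma\preceq\tau$ in $\{0,1\}^{V\setminus\{v\}}$. Here $\mu_v^\sigma$ is the law of $v$ given $\sigma$.
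\end{definition}

Mixing bounds are usually moved from one distribution to another through a functional inequality. Feng and Yang~\cite{FY26} recently showed that for monotone systems this detour can be avoided. They bound the mixing time of $\mu$ directly by the mixing times of its tilted and pinned versions, using the field dynamics of~\cite{CFYZ21}. This raises the question of which other rules for functional inequalities hold for mixing times.

The simplest such rule is the \emph{bounded perturbation principle} of Holley and Stroock~\cite{HS87}. Say that $\nu$ is \emph{$K$-close} to $\mu$ if, for some $a>0$,
\begin{equation}\label{eq:close}
a\,\mu(x)\le\nu(x)\le Ka\,\mu(x)\qquad\text{for all }x.
\end{equation}
This relation is symmetric. If it holds, the spectral gaps of $P_\mu$ and $P_\nu$ differ by at most a factor $K$, and so do their log-Sobolev constants. We ask:
\begin{center}
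\emph{Do two $K$-close monotone systems have comparable mixing times?}
\end{center}

For general reversible chains the mixing time is not stable in this way. Ding and Peres~\cite{DP13} gave the first counterexample for bounded changes of edge weights on bounded-degree graphs. Hermon and Peres~\cite{HP18} showed that the factor $\log(1/\mu_{\min})$ lost by passing through the spectral gap can really occur, where $\mu_{\min}$ is the smallest positive probability. Hermon and Kozma~\cite{HK20} gave counterexamples on Cayley graphs. Stability is known for walks on trees and tree-like graphs~\cite{PS15,AR18}, and whenever a stable bound, such as the log-Sobolev bound, happens to be sharp. For monotone chains, the censoring inequality~\cite{PW13} and the comparison inequalities of Fill and Kahn~\cite{FK13} compare mixing times, but only for chains with the \emph{same} stationary distribution.

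In this paper we answer the question affirmatively for extremal starting states, and for all starting states when the error is at most $1/n$. Section~\ref{sec:app} gives consequences for concrete models. Section~\ref{sec:gen} states the general results and two counterexamples.

\subsection{Applications}\label{sec:app}

\paragraph{Ferromagnetic Ising model}
Given activities $\beta_{uv}\ge1$ on pairs of vertices and arbitrary fields $\lambda_v>0$, let
\[
\mu_{\beta,\lambda}(\sigma)\propto\prod_{\{u,v\}:\,\sigma_u=\sigma_v}\beta_{uv}\prod_{v:\,\sigma_v=1}\lambda_v .
\]

\begin{theorem}\label{thm:ising}
Consider two such models on the same $n$ vertices, and let
\[
D=\sum_{\{u,v\}}\Big|\log\frac{\beta_{uv}}{\beta'_{uv}}\Big|+\sum_v\Big|\log\frac{\lambda_v}{\lambda'_v}\Big|.
\]
For every $0<\eps\le\min\{1/4,1/n\}$, we have $\Tmix(\mu_{\beta',\lambda'},\eps)\le O\big((1+D)e^{D}\big)\cdot\Tmix(\mu_{\beta,\lambda},\eps)$.
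\end{theorem}

In particular, on every graph and at every fixed temperature, adding or deleting an edge changes $\Tmix(\cdot,1/n)$ by at most a constant factor. The argument through the spectral gap loses an additional factor $\log(1/\mu_{\min})=\Omega(n)$.

\paragraph{Random cluster model with some unbiased vertices}
Let $G$ be a graph with $N$ vertices and a set $E$ of $m\ge2$ edges. For $p\in(0,1)^E$ and vertex fields $\lambda_v\in[0,1]$, the random cluster model $\mu^{\mathrm{RC}}_{p,\lambda}$ gives $S\subseteq E$ the weight
\[
\prod_{e\in S}\frac{p_e}{1-p_e}\prod_{C}\Big(1+\prod_{v\in C}\lambda_v\Big),
\]
where $C$ ranges over the components of the spanning subgraph with edge set $S$.

\begin{theorem}\label{thm:rc}
Fix $c>0$. Suppose $p_e\ge c$ for all edges, and $\lambda_v\le1-c$ for all but $k$ vertices. Then for $0<\eps\le1/2$,
\[
\Ttop(\mu^{\mathrm{RC}}_{p,\lambda},\eps)\le O_c\big(2^k(k+1)^2\big)\cdot m\,(\log N)^{O(1)}\log^2(1/\eps).
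\]
\end{theorem}

The case $k=0$ is \cite[Theorem 1.2]{FY26}, which we use as a black box. The bound remains $\tilde O(m)$ for $k=O(\log\log N)$. The classical principle cannot be applied to that theorem, since it is a mixing time bound and not a functional inequality.

\subsection{General and technical results}\label{sec:gen}

\paragraph{The perturbation principle}

\begin{theorem}\label{thm:main}
Let $\mu$ and $\nu$ be $K$-close monotone systems whose support contains $\one$.
\begin{enumerate}
\item For $0<\eps\le1/2$ and $\delta=\eps^{40\log_2(2K)}$,
\[
\Ttop(\nu,\eps)\le38K\cdot\max\big\{\Ttop(\mu,\delta),\ \lceil\log(1/\delta)\rceil\big\}.
\]
\item If the support also contains $\zero$, then for $0<\eps\le1/4$,
\[
\Tmix(\nu,\eps)\le O(K\log2K)\cdot\Tmix(\mu,\eps/n).
\]
If moreover $\eps\le1/n$, then $\Tmix(\nu,\eps)\le O(K\log2K)\cdot\Tmix(\mu,\eps)$.
\end{enumerate}
\end{theorem}

The first bound involves neither $n$ nor $\mu_{\min}$. It also assumes nothing about the spectral gap, so it applies to systems that mix rapidly from $\one$ and slowly from other states. At constant error, the second bound loses a factor $O(\log n)$, which we do not remove here.

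The dependence on $K$ is optimal up to a logarithm. Take $n=2$, let $\mu$ be uniform, and let $\nu$ be the Ising model with one edge of activity $K$. Then $P_\nu$ leaves $\one$ with probability $1/(1+K)$ per step, so $\Ttop(\nu,1/4)\ge K/4$.

\paragraph{A variational formula}
The spectral gap is stable because it has a variational formula. Monotone systems have one for the mixing time. For a chain $P$ reversible with respect to $\mu$, let
\begin{equation}\label{eq:dir}
\cE_P(f,g)=\langle f,(I-P)g\rangle_\mu=\frac12\sum_{x,y}\mu(x)P(x,y)\,(f(x)-f(y))(g(x)-g(y)).
\end{equation}
We write $\chi_U$ for the indicator of $U$, and call $U\subseteq\Omega$ an \emph{up-set} if $\chi_U$ is increasing on $\Omega$. Let
\[
\Text(\mu)=\max\{\Ttop(\mu,\tfrac14),\Tbot(\mu,\tfrac14)\},\qquad
\Tsep(\mu)=\sum_{t\ge0}\Big(1-\frac{P_\mu^t(\one,\zero)}{\mu(\zero)}\Big).
\]
For a monotone system, $\Tsep$ is the mean of a fastest strong stationary time from $\one$, in the sense of Aldous and Diaconis~\cite{AD87}.

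\begin{theorem}\label{thm:lp}
Let $\mu$ be a monotone system with $\zero,\one\in\Omega$ and irreducible Glauber dynamics. Then $\Text(\mu)/4\le\Tsep(\mu)\le8\,\Text(\mu)$, and
\[
\Tsep(\mu)=\min\Big\{\mu(g):\ g\ge0\text{ increasing},\ \ \cE_{P_\mu}(g,\chi_U)\ge\mu(\Omega\setminus U)\text{ for all up-sets }U\ne\varnothing\Big\}.
\]
If $\nu$ is a monotone system $K$-close to $\mu$, then $\Tsep(\nu)\le K^2\,\Tsep(\mu)$ and $\Text(\nu)\le32K^2\,\Text(\mu)$. The last bound also holds without irreducibility.
\end{theorem}

\paragraph{Comparison of monotone chains}
Theorem~\ref{thm:main} follows from a statement about arbitrary posets. Let $\MC_\mu$ be the set of stochastically monotone chains that are reversible with respect to $\mu$. We write $\Ttop(P,\eps)$ for the mixing time of a chain $P$ from $\one$.

\begin{theorem}\label{thm:tech}
Let $\Omega$ be a finite poset with a maximum $\one$. Let $\mu,\nu$ be positive distributions on $\Omega$ satisfying~\eqref{eq:close}. Let $P\in\MC_\mu$ and $Q\in\MC_\nu$ satisfy, with the same $a$,
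\begin{equation}\label{eq:hyp}
\cE_Q(f,g)\ge a\,\cE_P(f,g)\qquad\text{for all increasing }f,g.
\end{equation}
Then for $0<\eps\le1/2$ and $\delta=\eps^{40\log_2(2K)}$,
\[
\Ttop(Q,\eps)\le38K\cdot\max\big\{\Ttop(P,\delta),\ \lceil\log(1/\delta)\rceil\big\}.
\]
\end{theorem}

For $\mu=\nu$ and $a=1$, condition~\eqref{eq:hyp} is the comparison relation of Fill and Kahn~\cite{FK13}. Theorem~\ref{thm:tech} extends their method to two different stationary distributions.

\paragraph{The role of monotonicity}
It is not enough that the unperturbed system be monotone.

\begin{theorem}\label{thm:comb}
There is a constant $K$ such that, for infinitely many $n$, some monotone system $\mu$ on $n$ variables and some $K$-close distribution $\nu$ satisfy
\[
\Tmix(\mu,1/4)=O\big(n^{3/2}\sqrt{\log n}\big)\qquad\text{and}\qquad\Ttop(\nu,1/4)=\Omega(n^2).
\]
\end{theorem}

Any upper bound on the mixing time that is valid for all distributions and stable under bounded reweighting must be $\Omega(n^2)$ for this $\mu$. So Theorem~\ref{thm:main} does not hold because some such bound is sharp for monotone systems.

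Our second example concerns the theorems of Feng and Yang. Let $(\theta*\mu)(x)\propto\mu(x)\theta^{\|x\|_1}$, and let a superscript $\one_\Lambda$ denote conditioning on ones in $\Lambda$. A step of the \emph{field dynamics} puts each variable with value $1$ into $\Lambda$ independently with probability $1-\theta$, and then samples from $(\theta*\mu)^{\one_\Lambda}$. A distribution $\pi$ is \emph{$\alpha$-entropically independent}~\cite{AJKPV22} if $\sum_v\KL(\rho_v\|\pi_v)\le\alpha\KL(\rho\|\pi)$ for all $\rho$.

For monotone $\mu$, \cite[Theorem 1.9]{FY26} bounds $\Ttop(\mu,\eps)$ by the mixing time of the field dynamics times $\max_\Lambda\Tmix((\theta*\mu)^{\one_\Lambda},\cdot)$, at suitable errors. In \cite[Theorem 1.7]{FY26} the first factor is bounded through entropic independence. The analogous comparison of spectral gaps holds for all distributions~\cite{CFYZ21}. The comparison of mixing times does not.

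\begin{theorem}\label{thm:exp}
Let $\theta=10^{-3}$. For infinitely many $n$ there is a distribution $\mu$ with support $\{0,1\}^n$ and $\log\log(1/\mu_{\min})=O(n)$ such that:
\begin{enumerate}
\item $(\lambda*\mu)^{\one_\Lambda}$ is $O(1)$-entropically independent for all $\lambda\in[\theta,1]$ and all $\Lambda$;
\item the field dynamics mixes to error $1/4$ in $O(\log n)$ steps from every state;
\item $\Tmix((\theta*\mu)^{\one_\Lambda},1/4)=O(n^2)$ for all $\Lambda$;
\item for one variable $v$, the distribution $\nu(x)\propto\mu(x)\theta^{x_v}$ has $\Tmix(\nu,1/4)=O(n^2)$;
\item $\Ttop(\mu,1/4)\ge2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

Both examples use unbounded weights. The first has hard constraints, and the second is not a pairwise spin system.

\section{Preliminaries: monotone chains and resolvents}\label{sec:pre}

Let $\Omega$ be a finite poset with a maximum $\one$. A function $f$ is \emph{increasing} if $x\preceq y$ implies $f(x)\le f(y)$. A chain $P$ is \emph{stochastically monotone} if $Pf$ is increasing whenever $f$ is. The Glauber dynamics of a monotone system has an order-preserving coupling of all starting states, so $P_\mu\in\MC_\mu$; see \cite[Chapter 22]{LP17}.

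If $P$ is reversible with respect to $\mu$ and $\rho$ has density $\varphi$ with respect to $\mu$, then $\rho P$ has density $P\varphi$. Hence for $P\in\MC_\mu$ the density $P^t(\one,\cdot)/\mu$ is increasing.

We use three standard facts from \cite[Chapters 4 and 12]{LP17}. The distance to stationarity from a fixed state is non-increasing in time. The worst-case distance $d(t)$ satisfies $d(jt)\le(2d(t))^j$. Finally, $d(t)\ge|\lambda|^t/2$ whenever $\lambda$ is an eigenvalue with a mean-zero eigenfunction.

For real $t>0$, the \emph{resolvent} of $P$ is
\[
\big(I+t(I-P)\big)^{-1}=\frac1{1+t}\sum_{i\ge0}\Big(\frac t{1+t}\Big)^iP^i .
\]
It runs $P$ for an independent geometric number of steps with mean $t$. It belongs to $\MC_\mu$ whenever $P$ does.

\section{Proof outline of the technical result}\label{sec:outline}

In Sections~\ref{sec:outline}--\ref{sec:decay} we assume the hypotheses of Theorem~\ref{thm:tech}. Summing~\eqref{eq:close} over $x$ gives $1/K\le a\le1$. Let $R_t$ and $S_t$ be the resolvents of $P$ and $Q$. Set
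\[
k=\lceil\log_2(8/\eps)\rceil,\qquad \ell=\log(1/\delta),\qquad T=\max\{\Ttop(P,\delta),\lceil\ell\rceil\}.
\]
We may assume $T<\infty$. Since $4\le k\le5\log_2(1/\eps)$, we have
\begin{equation}\label{eq:par}
\delta\le(2K)^{-8k}\qquad\text{and}\qquad k\le\ell\le T .
\end{equation}

\paragraph{Comparison at geometric times}
The chains have different limits, so we cannot expect one to dominate the other as in~\cite{FK13,FY26}. A comparison that lost a factor $K$ in every step would be useless. The key point is that a resolvent loses this factor only once, however many steps it contains.

\begin{lemma}\label{lem:res}
For all $t>0$, all integers $j\ge1$ and all up-sets $U$, we have $S_t^j(\one,U)\le K^jR_t^j(\one,U)$.
\end{lemma}

A chain started from $\one$ has an increasing density, so the set where this density is large is an up-set. Lemma~\ref{lem:res} therefore gives $Q$ a warm start.

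\begin{lemma}\label{lem:warm}
Let $t_1=11KT/k$ and $W=K(2K)^k$. The density $\varphi=S_{t_1}^k(\one,\cdot)/\nu$ is increasing, and $\nu\big((\varphi-W)_+\big)\le3\cdot2^{-k}$.
\end{lemma}

\paragraph{Mixing from the warm start}
We have no lower bound on the spectral gap. Instead, the mixing of $P$ from $\one$ implies a weak Poincar\'e inequality for increasing functions, and this inequality passes to $Q$. Weak Poincar\'e inequalities are due to R\"ockner and Wang~\cite{RW01}. They have been used with warm starts in~\cite{HMRW24}, and together with censoring in~\cite{GG26}.

\begin{lemma}\label{lem:decay}
Let $t_2=8KT/\ell$ and $j=\lceil\ell/2\rceil$. Every increasing $f:\Omega\to[0,1]$ satisfies $\Var_\nu(S_{t_2}^jf)\le2K\sqrt\delta$.
\end{lemma}

The last lemma returns from random times to a fixed time.

\begin{lemma}\label{lem:fixed}
Let $(X_i)$ be the chain $Q$ started from $\one$. Let $N$ be an independent random time with mean at most $\tau>0$. If the law of $X_N$ is within total variation distance $\eta$ of $\nu$, then $\Ttop(Q,2\eta)\le2\tau$.
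\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tech} assuming Lemmas~\ref{lem:warm}--\ref{lem:fixed}]
The distribution $\rho=S_{t_1}^kS_{t_2}^j(\one,\cdot)$ has density $S_{t_2}^j\varphi$. Write $\varphi=Wf+(\varphi-W)_+$, where $f=\min\{\varphi/W,1\}$ is increasing. By the triangle inequality, Cauchy--Schwarz and~\eqref{eq:par},
\begin{align*}
\dtv(\rho,\nu)&\le\nu\big((\varphi-W)_+\big)+\frac W2\sqrt{\Var_\nu(S_{t_2}^jf)}\\
&\le3\cdot2^{-k}+K^{3/2}(2K)^k\delta^{1/4}\le4\cdot2^{-k}\le\eps/2 .
\end{align*}
Moreover, $\rho$ is the law of $X_N$ for an independent time $N$ with mean $kt_1+jt_2\le19KT$. Now apply Lemma~\ref{lem:fixed}.
\end{proof}

\paragraph{Paper organization}
Section~\ref{sec:warm} proves Lemmas~\ref{lem:res} and~\ref{lem:warm}, and Section~\ref{sec:decay} proves Lemmas~\ref{lem:decay} and~\ref{lem:fixed}. Section~\ref{sec:proofs} proves the general results and the applications. Section~\ref{sec:counter} constructs the counterexamples.

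\section{Comparison of resolvents and the warm start}\label{sec:warm}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $f,g\ge0$ be increasing, and put $u=R_tg$ and $v=S_tf$. Then $u$ and $v$ are non-negative and increasing, and
\[
g=u+t(I-P)u,\qquad f=v+t(I-Q)v .
\]
Using~\eqref{eq:close} and~\eqref{eq:hyp},
\begin{align*}
\langle g,S_tf\rangle_\mu=\langle u,v\rangle_\mu+t\,\cE_P(u,v)
&\le\frac1a\Big(\langle u,v\rangle_\nu+t\,\cE_Q(u,v)\Big)\\
&=\frac1a\langle u,f\rangle_\nu\le K\langle R_tg,f\rangle_\mu .
\end{align*}
Both resolvents preserve non-negative increasing functions, so we can iterate:
\[
\langle g,S_t^jf\rangle_\mu\le K^j\langle R_t^jg,f\rangle_\mu=K^j\langle g,R_t^jf\rangle_\mu .
\]
Take $g=\chi_{\{\one\}}/\mu(\one)$ and $f=\chi_U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
The chain $R_{t_1}^k$ runs $P$ for $N$ steps, where $N$ counts the failures before the $k$-th success in independent trials with success probability $1/(1+t_1)$. Since $k\le T$,
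\[
\Pr[N\le T]\le\binom{T+k}{k}t_1^{-k}\le\Big(\frac{2eT}{kt_1}\Big)^k\le(2K)^{-k}.
\]
After more than $T$ steps from $\one$, the chain $P$ is within distance $\delta$ of $\mu$. Hence every set $U$ satisfies
\[
R_{t_1}^k(\one,U)\le\mu(U)+\delta+(2K)^{-k}.
\]
The density $\varphi$ is increasing because $S_{t_1}\in\MC_\nu$, so $U=\{\varphi>W\}$ is an up-set. Markov's inequality gives $\mu(U)\le K\nu(U)\le K/W=(2K)^{-k}$. By Lemma~\ref{lem:res} and~\eqref{eq:par},
\[
\nu\big((\varphi-W)_+\big)\le S_{t_1}^k(\one,U)\le K^k\cdot3(2K)^{-k}=3\cdot2^{-k}.\qedhere
\]
\end{proof}

\section{Mixing from the warm start}\label{sec:decay}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Let $f:\Omega\to[0,1]$ be increasing and let $g=P^Tf$. Then $g$ takes values in $[0,1]$, and $g\le g(\one)\le\mu(f)+\delta$. Therefore
\[
\Var_\mu(g)=\mu\big(g\,(g-\mu(f))\big)\le\delta .
\]
Put $\gamma=\ell/(8T)\le1/8$, so that $(1-\gamma)^{2T}\ge e^{-4\gamma T}=\sqrt\delta$. Considering $\lambda\le1-\gamma$ and $\lambda>1-\gamma$ separately gives
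\[
1\le\frac{1-\lambda}{\gamma}+\frac{\lambda^{2T}}{\sqrt\delta}\qquad\text{for all }\lambda\in[-1,1].
\]
Expanding $f-\mu(f)$ in an orthonormal eigenbasis of $P$, we obtain
\[
\Var_\mu(f)\le\gamma^{-1}\cE_P(f,f)+\delta^{-1/2}\Var_\mu(g)\le\gamma^{-1}\cE_P(f,f)+\sqrt\delta .
\]
Next, $\Var_\nu(f)\le\nu\big((f-\mu(f))^2\big)\le Ka\Var_\mu(f)$. Since $t_2=K/\gamma$, condition~\eqref{eq:hyp} yields
\begin{equation}\label{eq:wpi}
\Var_\nu(f)\le t_2\,\cE_Q(f,f)+K\sqrt\delta .
\end{equation}
The function $v=S_{t_2}f$ is again increasing with values in $[0,1]$. Applying~\eqref{eq:wpi} to $v$,
\[
\frac{\Var_\nu(f)+\Var_\nu(v)}2\ge\Cov_\nu(f,v)=\Var_\nu(v)+t_2\,\cE_Q(v,v)\ge2\Var_\nu(v)-K\sqrt\delta .
\]
Thus $\Var_\nu(v)\le\frac13\Var_\nu(f)+\frac23K\sqrt\delta$. After $j$ iterations the variance is at most $3^{-j}+K\sqrt\delta\le2K\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
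Let $s=\lfloor2\tau\rfloor$, so that $\Pr[N\le s]\ge1/2$. The set $U=\{x:Q^s(\one,x)>\nu(x)\}$ is an up-set. Each function $Q^i\chi_U$ has mean $\nu(U)$ and attains its maximum at $\one$. Hence $D_i=Q^i(\one,U)-\nu(U)$ is non-negative and non-increasing in $i$. It follows that
\[
\eta\ge\mathbb E[D_N]\ge\tfrac12D_s=\tfrac12\dtv(Q^s(\one,\cdot),\nu).\qedhere
\]
\end{proof}

\section{Proofs of general results and applications}\label{sec:proofs}

\subsection{The perturbation principle}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x,y\in\Omega$ differ in exactly one variable, then
\[
\mu(x)P_\mu(x,y)=\frac1n\Big(\frac1{\mu(x)}+\frac1{\mu(y)}\Big)^{-1}.
\]
So~\eqref{eq:close} gives $\nu(x)P_\nu(x,y)\ge a\,\mu(x)P_\mu(x,y)$. Such $x$ and $y$ are comparable, so for increasing $f,g$ every term of~\eqref{eq:dir} is non-negative. This proves~\eqref{eq:hyp} for $P=P_\mu$ and $Q=P_\nu$, and the first part follows from Theorem~\ref{thm:tech}. Reversing the order gives the same bound from $\zero$.

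For the second part, run $P_\nu$ from all states under the order-preserving coupling. All copies have met once the copies $X_t$ from $\one$ and $Y_t$ from $\zero$ have met. Also
\[
\Pr[X_t\ne Y_t]\le\mathbb E\|X_t\|_1-\mathbb E\|Y_t\|_1\le n\big(\dtv(X_t,\nu)+\dtv(Y_t,\nu)\big).
\]
Put $\eta=\eps/n\le1/8$. It suffices to apply the first part from both extremal states with error $\eta/2$.

Since $\eta/2\ge(2\eta)^2$, the resulting $\delta$ is at least $(2\eta)^j$, where $j=\lceil80\log_2(2K)\rceil$. Hence $\Tmix(\mu,\delta)\le j\,\Tmix(\mu,\eta)$. A coordinate function $f$ is non-constant and satisfies $\cE_{P_\mu}(f,f)\le\Var_\mu(f)/n$. So the second eigenvalue of $P_\mu$ is at least $1/2$, and $\Tmix(\mu,\eta)\ge\log_2(1/(2\eta))$. This gives $\lceil\log(1/\delta)\rceil\le j\,\Tmix(\mu,\eta)$ as well. We conclude that
\[
\Tmix(\nu,\eps)\le38Kj\,\Tmix(\mu,\eps/n).
\]
Finally, if $\eps\le\min\{1/4,1/n\}$ then $(2\eps)^4\le\eps^2\le\eps/n$, and so $\Tmix(\mu,\eps/n)\le4\,\Tmix(\mu,\eps)$.
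\end{proof}

\subsection{The variational formula}

The optimal function $g^*$ below is the density of the exit frequencies of Lov\'asz and Winkler~\cite{LW98}. Monotonicity lets us relax its defining equations to inequalities, and inequalities survive a perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Write $P=P_\mu$, $u_t=P^t(\one,\cdot)/\mu$ and $w_t=P^t(\zero,\cdot)/\mu$. Then $u_t$ is increasing, $w_t$ is decreasing, and $u_t(\zero)=w_t(\one)$ by reversibility. Put $\sep(t)=1-u_t(\zero)$. The chain is irreducible and aperiodic, so all series below converge.

\emph{The minimum is at most $\Tsep$.} The function $g^*=\sum_{t\ge0}(u_t-u_t(\zero))$ is non-negative and increasing, and $\mu(g^*)=\Tsep(\mu)$. By telescoping, $(I-P)g^*=u_0-1$. So $\cE_P(g^*,f)=f(\one)-\mu(f)$ for all $f$. Every non-empty up-set contains $\one$, so $g^*$ meets every constraint with equality.

\emph{The minimum is at least $\Tsep$.} The function $h=\sum_{t\ge0}(w_t(\zero)-w_t)$ is increasing, with $h(\zero)=0$ and $h(\one)-\mu(h)=\Tsep(\mu)$. As above, $\cE_P(g,h)=\mu(g)-g(\zero)$ for all $g$. If $g$ is feasible, then
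\[
\mu(g)\ge\cE_P(g,h)=\int_0^{h(\one)}\cE_P(g,\chi_{\{h>r\}})\,dr\ge\int_0^{h(\one)}\mu(h\le r)\,dr=\Tsep(\mu).
\]

\emph{Relation to $\Text$.} We can write $P^t(\one,\cdot)=(1-\sep(t))\mu+\sep(t)\rho$ for a distribution $\rho$. Since $P^s(x,\zero)\ge P^s(\one,\zero)$ for all $x$, this gives $\sep(t+s)\le\sep(t)\sep(s)$. In particular $\sep$ is non-increasing. So the distance to $\mu$ at time $t$ from either extremal state is at most $\sep(t)\le\Tsep/(t+1)$, and $\Text\le4\Tsep$. Conversely, for $T=\Text$,
\begin{equation}\label{eq:sep}
1-\sep(2T)=\mu(u_Tw_T)\ge\big(\mu(\min\{u_T,w_T\})\big)^2\ge1/4 .
\end{equation}
Submultiplicativity gives $\Tsep\le2T\sum_{i\ge0}(3/4)^i=8T$.

\emph{Perturbation.} By~\eqref{eq:hyp}, every non-empty up-set $U$ satisfies
\[
\cE_{P_\nu}(Kg^*,\chi_U)\ge Ka\,\mu(\Omega\setminus U)\ge\nu(\Omega\setminus U).
\]
So $Kg^*$ is feasible for $\nu$, and $\Tsep(\nu)\le K\nu(g^*)\le K^2\,\Tsep(\mu)$. The bound on $\Text(\nu)$ follows.

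Finally, \eqref{eq:sep} does not use irreducibility. If $T=\Text(\mu)<\infty$, it gives $P^{2T}(x,\zero)\ge P^{2T}(\one,\zero)>0$ for all $x$, so $P$ is irreducible. If $\Text(\mu)=\infty$, the last bound is trivial.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Ferromagnetic Ising models are monotone systems with full support. The logarithm of the ratio of the two weights varies by at most $D$, so the models are $e^D$-close. Apply the second part of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rc}]
These random cluster models are monotone systems \cite[Lemma 8.2]{FGW23}. Set the fields of the $k$ exceptional vertices to $0$. In each configuration this divides at most $k$ component factors by numbers in $[1,2]$, so the two models are $2^k$-close. By \cite[Theorem 1.2]{FY26}, the modified model satisfies
\[
\Ttop(\cdot,\delta)\le O_c(1)\,m(\log N)^{O(1)}\log^2(1/\delta)\qquad\text{for }0<\delta\le1/2 .
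\]
Apply the first part of Theorem~\ref{thm:main}, where $\delta=\eps^{40(k+1)}$.
\end{proof}

\section{Counterexamples without monotonicity}\label{sec:counter}

As in~\cite{DP13}, a bounded change of weights will decide whether the chain takes a long route or a short one. Our mechanism is a ratchet, an idea from physics~\cite{Rei02}: one part of the system runs downhill and pushes another part uphill.

Both examples have weights $w(x)M^{-H(x)}$, where $H(x)$ is an integer \emph{level} and $M$ is large. We say that a flip has \emph{rate} $q$ if it occurs with probability $q/n$ in one step. As $M\to\infty$, the Glauber dynamics tends to a \emph{limit chain}. In that chain, a flip $x\to y$ within the support has rate
\[
1\ \text{ if }H(y)<H(x),\qquad \frac{w(y)}{w(x)+w(y)}\ \text{ if }H(y)=H(x),\qquad 0\ \text{ if }H(y)>H(x).
\]
The \emph{drift} of a function is $n$ times its expected change in one step of the limit chain. A register of $L$ bits \emph{has value} $z$ if it equals $1^z0^{L-z}$.

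\subsection{Slowing down a monotone system}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
Let $k$ be large, $\ell=\lceil3\log_2k\rceil$, $L=k\ell$ and $n=(k+1)L$. There are $k+1$ registers of $L$ bits, with values $z,y_1,\dots,y_k$. The support consists of the states in which, for every $j$,
\[
y_j<L\quad\Longrightarrow\quad z\le(j-1)\ell .
\]
Let $u=(z+\sum_jy_j)\bmod3\in\{0,1,2\}$. For a large absolute constant $B$, define
\[
\mu\propto2^{-z}M^{-\sum_jy_j},\qquad\nu\propto B^{u}\mu .
\]
These distributions are $B^2$-close. The support is a sublattice of $\{0,1\}^n$ and the weights of $\mu$ have product form, so $\mu$ is a monotone system. As $M\to\infty$ both distributions tend to the point mass at $\zero$. By continuity in $M$, it suffices to estimate when the two limit chains reach $\zero$.

In both limit chains, $y_j$ never increases. It decreases at rate $1$ whenever $y_j>0$ and $z\le(j-1)\ell$.

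\emph{The chain for $\mu$ is fast.} While $z>0$, it has drift at most $-1/3$. At $z=0$, the value $y_1$ drops below $L$ before $z$ moves with probability at least $3/4$, and this freezes $z$ at $0$. So from any state, $z$ is frozen at $0$ after $O(nL)$ expected steps. All the $y_j$ then decrease in parallel. By a Chernoff bound and $k\le L$, they all vanish within $O(nL)$ further steps with probability $1-o(1)$. Since $L=O(\sqrt{n\log n})$, this proves the first bound.

\emph{The chain for $\nu$ is slow.} Start from $\one$. Let $j$ be the largest index with $y_j>0$, and put $D=(j-1)\ell-z$. Let $\tau$ be the first time that $D=\ell$. Before $\tau$ we have $y_i=L$ for all $i<j$, and among the $y_i$ only $y_j$ can move. Define
\[
\Phi=2^Dg(u),\qquad (g(0),g(1),g(2))=(12,9,10),
\]
and set $\Phi=0$ if $D<0$ or no such $j$ exists.

Suppose $1\le D<\ell$. In the limit $B\to\infty$, the value $z$ increases at rate $1$ if $u\in\{0,1\}$ and decreases at rate $1$ if $u=0$, and its other rates vanish. Also $y_j$ decreases at rate $1$, which either lowers $u$ by one modulo $3$ or sets $\Phi$ to $0$. For $u=0,1,2$ respectively, the drift of $\Phi$ divided by $2^D$ is then at most
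\[
(\tfrac92-12)+(20-12)+(10-12)=-\tfrac32,\qquad(5-9)+(12-9)=-1,\qquad9-10=-1 .
\]
So the drift is negative once $B$ is a large enough constant. When $D\le0$, the drift is at most $40$.

Let $s=\lfloor n^2/100\rfloor$. Since $\Phi$ starts at $0$, optional stopping gives
\[
\Pr[\tau\le s]\le\frac{40s/n}{9\cdot2^\ell}=o(1).
\]
Up to time $\min\{\tau,s\}$, the expected decrease of $\sum_jy_j$ is at most $s/n\le n/100$. Reaching $\zero$ requires a decrease of $kL\ge n/2$. So the chain is at $\zero$ at time $s$ with probability at most $1/50+o(1)$.
\end{proof}

\subsection{An exponential separation}

We now prove Theorem~\ref{thm:exp}. A \emph{clock} runs along an exponentially long path, and alternately pushes a \emph{counter} down and up. The chain escapes to the bulk of the distribution when the counter is full. Under $\mu$ the downward phases dominate. Tilting makes the upward phases dominate, and pinning can stop the clock only in an upward phase.

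\paragraph{The clock}
Let $m$ be large. If $p_0,\dots,p_r$ is an induced path in a hypercube, then so is
\[
p_000,\ \dots,\ p_r00,\ p_r10,\ p_r11,\ \dots,\ p_011
\]
in two more dimensions. Repeating this standard doubling gives an induced path $f_0=\zero,f_1,\dots,f_r$ in $\{0,1\}^{2m}$, with $r$ even and $r\ge2^m$. Call these $2m$ bits the \emph{tape}, and add five \emph{control} bits.

The clock moves the tape along this path, pausing at each $f_j$ with $j$ even. During the pause, the control bits run through
\begin{align*}
00000,\ 10000,\ 11000,\ 11100,\ 11110,\ 11111&\qquad\text{if }j\equiv0\pmod4,\\
11111,\ 01111,\ 00111,\ 00011,\ 00001,\ 00000&\qquad\text{if }j\equiv2\pmod4 .
\end{align*}
This defines a path $\gamma_0=\zero,\dots,\gamma_N$ with $N\ge2^m$. It is induced, because each run is induced and each $f_j$ with $j$ odd carries a single vertex of the path.

The \emph{phase} of $\gamma_i$ is $i\bmod14$. The forward steps from phases $0,\dots,4$ raise control bits $1,\dots,5$, respectively. The path ends in phase $5$ or $12$. Define $H_N=m$, and for $i<N$ let
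\[
H_i=\begin{cases}H_{i+1}&\text{in phases }0,2,3,\\ H_{i+1}+2m&\text{in all other phases.}\end{cases}
\]

\paragraph{The distribution}
Add $m$ counter bits, the last two of which are called \emph{flags}. Let $x$ denote the clock and counter bits together. Add two more bits $s$, so that $n=3m+7$. Let $M=2^{n^2}$ and $H^*=2m(N+1)+2$. There are four kinds of states.
\begin{itemize}
\item \emph{Free states} have $s=00$ and both flags equal to $1$. Here $H=0$ and $w=1$.
\item \emph{Machine states} $(i,z)$ have $s=00$, clock $\gamma_i$ and counter value $z\le m-1$. Here $H=H_i+z$ in phases $0,1$, and $H=H_i-z$ in the other phases. We set $w=1/100$ in phase $1$ and $w=1$ otherwise.
\item \emph{Stray states} are the remaining states with $s=00$. Here $H$ is $H^*$ minus the number of flags equal to $1$, and $w=1$.
\item \emph{Launch states} have $s\ne00$. Here $H=H^*+1+\|x\|_1$. We set $w=1$ if $s=11$ and $w=1/n$ otherwise.
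\end{itemize}
Each kind has strictly higher levels than the kinds before it. Let $\mu\propto wM^{-H}$. Then $\log\log(1/\mu_{\min})=O(n)$.

Consider any distribution obtained from $\mu$ by multiplying by fields in $[\theta,1]$ and pinning some bits to $1$. If a bit of $s$ is pinned, the result is a product distribution, for which items~1 and~3 are standard. Otherwise the free states have mass at least $1-(2/\theta)^n/M$, and the distribution conditioned on them is a product distribution. One step of the Glauber dynamics is within distance $O(n/M)$ of one step of the limit chain. We only consider times up to $2^n$, so it suffices to study the limit chain.

On machine states, the limit chain makes the following moves unless a pin blocks them.
\begin{itemize}
\item The counter decreases at rate $1$ in phases $0,1$ when $z>0$. It increases at rate $1$ in the other phases.
\item From $z=m-1$, in any phase, the chain enters the free states at rate $1$. We regard this as the move to $z=m$. There is no other exit.
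\item The clock steps between phases $0\leftrightarrow1$, $2\leftrightarrow3$ and $3\leftrightarrow4$ preserve the level, and go both ways. Every other clock step has rate $1$ forward and rate $0$ backward.
\end{itemize}

\begin{proof}[Proof of item 5]
Start from $\one$. While $s\ne00$, each bit of $x$ falls to $0$ at rate $1$ and does not return. Clearing $x$ takes at most $n(1+\log n)$ expected steps, and $s$ leaves $11$ at rate at most $2/n$. So with probability $1-o(1)$, the first state with $s=00$ is the machine state $(0,0)$.

Under $\mu$, the phase change $0\to1$ has rate $1/101$, and the changes $2\leftrightarrow3\leftrightarrow4$ have rate $1/2$. Let $\Phi(i,z)=(21/20)^z\,g(i\bmod14)$, where
\[
(g(0),\dots,g(13))=(11,60,60,54,42,20,19,18,17,16,15,14,13,12).
\]
For $i<N$ and $1\le z\le m-2$, the drift of $\Phi$ divided by $(21/20)^z$ is as follows.
\[
\begin{array}{c|l}
\text{phase}&\text{normalized drift}\\\hline
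0&-11/21+49/101\\
1&-60/21-49\cdot100/101\\
2&3-3\\
3&2.7+3-6\\
4&2.1+6-22\\
5,\dots,13&g/20-1
\end{array}
\]
Every entry is non-positive. For $z=0$ the drift is at most $1$.

Let $t=\lfloor(21/20)^{m/2}\rfloor$. Since $t<N$, the clock cannot finish within $t$ steps. By optional stopping, the counter reaches $m-1$ within $t$ steps with probability at most
\[
\frac{11+t/n}{11\,(21/20)^{m-1}}=o(1).
\]
So at time $t$ the chain is outside the free states with probability $1-o(1)$. The free states have mass $1-o(1)$, which gives $\Ttop(\mu,1/4)>t=2^{\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of items 3 and 4]
For item~4, let $v$ be the third control bit. Write $\lambda_1,\lambda_3,\lambda_4\in[\theta,1]$ for the fields applied to control bits $1,3,4$. In both items, $\lambda_3\lambda_4=\theta\lambda_1$. We may assume that no bit of $s$ is pinned.

We show that the limit chain reaches the free states in $O(n^2)$ expected steps from every state. It never leaves them, and on them it is the Glauber dynamics of a product distribution. So it mixes in $O(n\log n)$ further steps.

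The chain leaves the launch states in $O(n^2)$ expected steps. Indeed, $s$ leaves $11$ at rate $\Omega(1/n)$, and then moves to $00$ with probability at least $1/2$. The chain leaves the stray states in $O(n)$ expected steps, since raising a flag lowers the level. It remains to treat the machine states. Note that a pin blocks only flips from $1$ to $0$.

Suppose first that a control bit is pinned. Then phase $0$ is infeasible. Phase $1$ is left at rate $1$ and is never entered again. After that, the counter increases at rate $1$ and reaches $m$ in at most $nm$ expected steps.

Now suppose that no control bit is pinned, so all clock moves out of phases $0,\dots,4$ are available. Measure time in units of $n$ steps. Let $h(\cdot)$ be the expected time to leave the phases $\{0,1\}$, and $h'(\cdot)$ the expected time to leave $\{2,3,4\}$, as functions of the initial phase.

The changes $0\to1$ and $1\to0$ have rates $q=\lambda_1/(100+\lambda_1)$ and $1-q$. Hence $h(1)=1/q$ and $h(0)=2/q\le202/\lambda_1$. Phases $2,3,4$ form a reversible birth-and-death chain with weights $1,\lambda_3,\lambda_3\lambda_4$, which is left at rate $1$ from phase $4$. Hence $h'=O(1)$, and
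\[
h'(2)\ge h'(4)=\frac{1+\lambda_3+\lambda_3\lambda_4}{\lambda_3\lambda_4}\ge\frac{1000}{\lambda_1}\ge4h(0).
\]
Define
\[
\psi=\begin{cases}h'(2)/2-2h&\text{in phases }0,1,\\ h'/2&\text{in phases }2,3,4,\\ 0&\text{otherwise.}\end{cases}
\]
Then $0\le\psi\le O(1)$. The drift of $\psi$ is $2$ in phases $0,1$ and $-1/2$ in phases $2,3,4$. In the other phases it is non-negative, even if the clock is blocked or has finished. The drift of $z$ is at least $-1$ in phases $0,1$, and equals $1$ otherwise. So $z+\psi$ has drift at least $1/2$ in every machine state, and $z$ reaches $m$ in $O(nm)$ expected steps.
\end{proof}

\begin{proof}[Proof of items 1 and 2]
Let $\pi=(\lambda*\mu)^{\one_\Lambda}$ with no bit of $s$ pinned. Let $A$ be the set of unpinned bits other than $s$ and the flags. Each assignment to $A$ has one free completion, whose weight exceeds the total weight of its other completions. So the marginal $\pi_A$ is $2$-close to a product distribution, and $\pi_v(0)\pi_v(1)\ge\theta/8$ for all $v\in A$.

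Every exponential tilt of $\pi_A$ is also $2$-close to a product distribution. Under each such tilt, $\langle c,x\rangle$ therefore has variance at most $\|c\|_2^2/2$. Integrating twice gives
\[
\log\mathbb E_{\pi_A}e^{\langle c,\,x-\mathbb Ex\rangle}\le\|c\|_2^2/4\qquad\text{for all }c\in\mathbb R^A .
\]
Given $\rho$, put $\Delta_v=\rho_v(1)-\pi_v(1)$ for $v\in A$. The Donsker--Varadhan inequality with $c=2\Delta$ gives $\KL(\rho\|\pi)\ge\|\Delta\|_2^2$. Bounding each KL divergence by the $\chi^2$ divergence,
\[
\sum_{v\in A}\KL(\rho_v\|\pi_v)\le\frac8\theta\|\Delta\|_2^2\le\frac8\theta\KL(\rho\|\pi).
\]
Each of the at most four other unpinned bits contributes at most $\KL(\rho\|\pi)$. This proves item~1 with $\alpha=4+8/\theta$.

For item~2, each step of the field dynamics leaves both bits of $s$ unpinned with probability at least $\theta^2$. From then on, up to an error of $(2/\theta)^n/M$ per step, the chain stays in the free states and resamples the unpinned bits independently. Couple two such copies using the same randomness. Each bit then becomes equal in the two copies with probability at least $\theta$ per step, and remains equal. So the copies meet within $O(\log n)$ steps with probability at least $3/4$.
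\end{proof}

\end{document}
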